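# Nearly tight oracle bounds for probability-one homotopies of gradient maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probability-one homotopy methods use a random start point $a$ to make the zero set of $\rho_a(\lambda,x)=(1-\lambda)(x-a)+\lambda\nabla F(x)$ regular. In constrained clustering, the zeros with $0<\lambda<1$ represent tradeoffs between the start point and a penalty $F$. This paper determines how much the randomness reduces the cost of computing such a zero, when $F:\mathbb R^n\to[0,1]$ is accessed only through its values and derivatives.

If only the Hessian is bounded, there is essentially no reduction. For every distribution of $a$ chosen independently of $F$, every randomized algorithm needs $\epsilon^{-2}/\mathrm{polylog}(1/\epsilon)$ evaluations on some $F$ to reach $\|\rho_a\|\le\epsilon$ at a fixed $\lambda$. The dimension and the Hessian bound are only polylogarithmic in $1/\epsilon$. If the Hessian is also $\alpha$-Hölder with constant $H$, the lower bound becomes $\min\{\epsilon^{-2},H^{2/\alpha}\}$, up to polylogarithmic factors. A Gaussian start point attains this bound, up to an additive $\log(1/\epsilon)$ and a factor polynomial in the dimension and the Hessian bound. The construction also gives superpolynomially long zero curves, and it brings the known lower bounds for finding stationary points down to polylogarithmic dimension, with polylogarithmic loss.

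**Keywords:** Homotopy algorithm; Oracle complexity; Smoothed analysis; Constrained clustering

## 1. Introduction

Many problems in machine learning balance two objectives, and the solutions of interest lie between the two extremes. Easterling, Watson, and Ramakrishnan [1] treat constrained clustering in this way. They encode must-link and cannot-link constraints in a $C^3$ penalty function $F$ and build their methods on the map

$$\rho_a(\lambda,x)=(1-\lambda)(x-a)+\lambda\nabla F(x), \tag{1}$$

where $a$ is an initial set of cluster prototypes. By the theory of probability-one homotopies [2,3], for almost every $a$ the zeros of (1) with $0\le\lambda<1$ form smooth curves. The first of the questions raised in [1] is how solutions can be computed efficiently as $\lambda$ varies. The convergence theorems there give conditions for finite arc length, but no bound on the work.

There is reason to hope that a random start point, which removes singularities, also removes computational difficulty. Choosing $a$ at random adds a random linear term to the objective. Random perturbations make the simplex method polynomial [4] and give good bounds for homotopies of complex polynomial systems [5]. Cortild and Cartis [6] obtain bounds logarithmic in $1/\epsilon$ for convex problems under Wishart perturbations. One might therefore expect a zero of (1) to cost $\mathrm{poly}(n)\log(1/\epsilon)$ evaluations for most $a$, provided that the Hessian of $F$ is of moderate size.

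Existing lower bounds do not exclude this. The exponentially complicated regularization paths of [7,8] use specially chosen data. The fixed point bounds of [9] concern maps that are not gradients, and the hardness of gradient descent in [10] concerns unperturbed instances.

The closest result is due to Carmon, Duchi, Hinder, and Sidford [11]: finding an $\epsilon$-stationary point of a function with Lipschitz gradient takes order $\epsilon^{-2}$ evaluations. Their construction relies on slopes of order $\epsilon$, which a random linear term of fixed size overwhelms. Its dimension is also a power of $1/\epsilon$, so it is compatible with a bound of the form $\mathrm{poly}(n)\log(1/\epsilon)$. In fixed dimension the exponent 2 can be improved, and the lower bounds in [12–14] have smaller exponents.

The contributions are the following. Items (1), (2), and (4) concern algorithms that access the objective only through its values and derivatives.

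1. No distribution of $a$ that is independent of $F$ improves on $\epsilon^{-2}$ by more than a polylogarithmic factor. This holds for smooth $F$ with values in $[0,1]$, in polylogarithmic dimension, and with a polylogarithmic Hessian bound. The algorithm may even choose $\lambda$ freely away from $0$ and $1$ (Theorem 1).

2. When the Hessian is $\alpha$-Hölder with constant $H$, the lower bound becomes $\min\{\epsilon^{-2},H^{2/\alpha}\}$, up to polylogarithmic factors. Both exponents are sharp for Gaussian $a$, if factors polynomial in the dimension and the Hessian bound are allowed (Theorems 3 and 4).

3. For the hard functions, with high probability the zero curve has length superpolynomial in the dimension and the Hessian bound (Theorem 2).

4. For each fixed $p$, the lower bound $\epsilon^{-(p+1)/p}$ of [11] for functions with Lipschitz $p$th derivative holds in polylogarithmic dimension, up to a polylogarithmic factor (Theorem 5).

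The hard function is a smooth counter whose digits live on geometrically decreasing length scales. Each variable of the counter is an average of many sinusoids with random phases. Wherever the start point falls, these averages are nearly zero, yet a small coordinated displacement changes them substantially. The counter therefore behaves in the same way for most start points.

Several ingredients have precedents. Revealing one hidden direction per evaluation is the method of [11]. Counters with geometric weights are familiar in discrete local search; Michel and Scott [15] use one against a particular algorithm under random weights. Sinusoids with random phases appear as random features in [16]. The upper bound averages over a linear term, in the spirit of the isolation arguments of Beier and Vöcking [17].

Section 2 gives the model and builds the hard function. Section 3 proves the lower and upper bounds for (1). Section 4 treats stationary points and the clustering penalty, and Section 5 concludes.

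## 2. Mathematical background

Vector norms are Euclidean, and $\|D^qF\|$ is the supremum over $x$ of the operator norm of the $q$th derivative. Logarithms are natural. The letter $C$ denotes constants that may change from line to line and may depend on the order of a derivative. The integer $m$ is always assumed to be sufficiently large.

Hoeffding's inequality [18] is used in the following form. An average of $M$ independent variables in $[-1,1]$ exceeds its mean by $\xi$ or more with probability at most $e^{-M\xi^2/2}$.

### 2.1. Homotopy map and oracle model

For $0\le\lambda<1$ put

$$\tau=\frac{\lambda}{1-\lambda},\qquad E(x,a)=\tfrac12\|x-a\|^2+\tau F(x),$$

so that $\rho_a=(1-\lambda)\nabla_xE$. An *$\epsilon$-zero* is a pair $(\lambda,x)$ with $\|\rho_a(\lambda,x)\|\le\epsilon$.

An *evaluation* at $x$ returns $F(x)$ and all derivatives of $F$ that exist at $x$. An *algorithm* is given $a$, makes evaluations at adaptively chosen points, and returns a pair $(\lambda,x)$. It may use randomness and unlimited computation. This includes predictor-corrector curve trackers, as well as methods that leave the curve or use another homotopy to reach a zero of (1).

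The start point is always independent of $F$. Some such condition is necessary, since every $x$ is a zero for the start point $a=x+\tau\nabla F(x)$.

### 2.2. A smooth counter

Let $R(t)=1/(1+e^{-t})$. Define $S(t)=0$ for $t\le1$, $S(t)=1$ for $t\ge2$, and

$$S(t)=R\Big(\frac1{2-t}-\frac1{t-1}\Big),\qquad 1<t<2.$$

Both functions are nondecreasing and $C^\infty$, take values in $[0,1]$, and have bounded derivatives of every order. Moreover,

$$S'\ge S(1-S)\ \text{ on }\mathbb R,\qquad R'\ge \tfrac1{10}\ \text{ on }[-1,2].$$

Put $b=m+2$, and note that $b^m\le e^2m^m$. Let $\mathcal T$ be the complete $m$-ary tree of depth $m$, with root $o$. The depth of a node $u$ is $|u|$, and the children of an internal node are $u1,\dots,um$. The number $N$ of nodes satisfies $m^m<N\le2m^m$.

For $t\in\mathbb R^{\mathcal T}$ write $S_u=S(t_u)$ and $R_u=R(t_u)$. For an internal node put

$$A_{u,i}=\prod_{l=1}^{i}S_{ul},\qquad A_{u,0}=1,\qquad A_u=A_{u,m},$$

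and for a leaf put $A_u=1$. Define, from the leaves upward,

$$Y_u=\frac1b\Big(\sum_{i}A_{u,i-1}U_{ui}+A_uR_u\Big),\qquad U_u=S_u+(1-S_u)Y_u, \tag{2}$$

where the sum is over the children and is empty at a leaf. The *counter* is $V=U_o$.

Informally, a node is finished when $S_u=1$. Its children become available one after another. Once all are finished, the term $A_uR_u$ rewards an increase in $t_u$, and finishing $u$ then switches off its whole subtree.

Define weights by

$$P_o=1,\qquad \omega_u=P_u(1-S_u),\qquad P_{ui}=\omega_uA_{u,i-1}.$$

Since $\omega_{ui}=\omega_u(A_{u,i-1}-A_{u,i})$, every internal node satisfies

$$P_{ui}=\omega_u-\sum_{l<i}\omega_{ul},\qquad \omega_u=\sum_{i=1}^m\omega_{ui}+\omega_uA_u. \tag{3}$$

Write $\partial_u=\partial/\partial t_u$.

**Observation 1.** *The counter takes values in $[0,1]$, and*

$$b^{|u|+1}\partial_uV\ \ge\ \omega_u\big(S_u+A_uR'(t_u)\big)\ \ge\ 0. \tag{4}$$

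Indeed, induction gives $0\le U_u\le1$ and $0\le Y_u\le1-1/b$. Hence both expressions in (2) are nondecreasing in each argument, and every term in the chain rule is nonnegative. The coefficient of $U_u$ in $V$ is $b^{-|u|}P_u$, and

$$\partial_uU_u=S'(t_u)(1-Y_u)+\frac{(1-S_u)A_uR'(t_u)}b\ \ge\ \frac{1-S_u}{b}\big(S_u+A_uR'(t_u)\big).$$

List the nodes in postorder as $u_1,\dots,u_N$: the subtrees of the children come in order, followed by their parent. Thus $u_N=o$. Let $V^{(s)}$ be obtained from (2) by replacing $S_u$ with $0$ for $u=u_s,\dots,u_N$.

**Observation 2.** *The function $V^{(s)}$ depends only on $t_{u_1},\dots,t_{u_s}$. It agrees with $V$ near every point at which $t_{u_r}<1$ for all $r\ge s$.*

The second assertion holds because $S$ vanishes on $(-\infty,1]$. For the first, a node $v$ later than $u_s$ can enter only through $R_v$, whose coefficient is $b^{-|v|-1}\omega_vA_v$. If $v$ is an ancestor of $u_s$, then $A_v$ contains a factor that has been set to zero. Otherwise $v$ lies in the subtree of a later sibling of $u_s$ or of one of its ancestors, and $P_v$ contains such a factor.

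The next lemma shows that a weak restoring force cannot stop the counter before it reaches the root.

**Lemma 1.** *If $t_u\ge m^4b^{|u|}\partial_uV(t)-1$ for every node $u$, then $t_o>1$.*

**Proof.** By (4), every $t_u$ is at least $-1$. If $\omega_u>0$, then $t_u<2$. In that case $R'(t_u)\ge1/10$ and $m^4b^{|u|}\partial_uV<3$. Thus (4) gives, for all nodes,

$$\omega_uS_u\le\kappa,\qquad \omega_uA_u\le\kappa,\qquad\text{where }\ \kappa=\frac{30b}{m^4}\le\frac1{4m^2}. \tag{5}$$

Let $u$ be an internal node with $\omega_u\ge1/2$. By (5), a child with $S_{ui}>1/2$ has $\omega_{ui}\le2\kappa$. If all children were of this kind, (3) would give $\omega_u\le(2m+1)\kappa<1/2$. So there is a first child $ui$ with $S_{ui}\le1/2$. For that child,

$$P_{ui}\ge\omega_u-2(m-1)\kappa,\qquad P_{ui}-\omega_{ui}=P_{ui}S_{ui}\le2\omega_{ui}S_{ui}\le2\kappa.$$

Therefore $\omega_{ui}\ge\omega_u-2m\kappa$.

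Suppose that $t_o\le1$, so that $\omega_o=1$. Applying the preceding step $m$ times produces a leaf $v$ with $\omega_v\ge1-2m^2\kappa\ge1/2$. Since $A_v=1$, this contradicts (5). •

Although $V$ has more than $m^m$ variables, the sum of its derivatives at any one depth is small.

**Lemma 2.** *For each fixed $q\ge1$, each $0\le j\le m$, and every $t$,*

$$\sum_{\max_i|v_i|=j}\big|\partial_{v_1}\cdots\partial_{v_q}V(t)\big|\le Cm^{2q+1}b^{-j},$$

*where the sum is over the $q$-tuples of nodes whose greatest depth is $j$.*

**Proof.** Regard the $S_u$ and $R_u$ as separate variables. Then $V$ is affine in each of them. It is therefore the expected value of (2) when they are replaced by independent bits $s_u,r_u$ with means $S_u,R_u$.

For bits, (2) is evaluated by the following procedure. If $s_o=1$, the value is $1$. Otherwise start at $u=o$. At a node $u$ of depth $l$, read $s_{u1},s_{u2},\dots$ until a zero appears.

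- If the first zero is $s_{ui}$, record the digit $c_l=i-1$ and move to $ui$.
- If there is no zero, record as $c_l$ the number of children plus $r_u$, and stop.

With unrecorded digits equal to zero, the value is $s_o+\sum_lc_lb^{-l-1}$. Each digit lies in $\{0,\dots,b-1\}$, and $c_l$ depends only on bits of depth at most $l+1$. At most $m^2+2$ bits are read, none of them twice.

For $j\ge1$, only the part $Z=\sum_{l\ge j-1}c_lb^{-l-1}$ depends on bits of depth $j$. For $j=0$, let $Z$ be the whole value. In both cases $0\le Z\le b^{1-j}$, and $V$ may be replaced by $\mathbb EZ$ in the sum to be estimated.

Write $\mathbb EZ$ as a sum over runs of the procedure. Each run contributes its value of $Z$ times one probability factor for each bit read. Each factor is one of $S,1-S,R,1-R$, evaluated at a single coordinate.

Apply the product rule and sum absolute values over all $q$-tuples of nodes. The resulting terms are indexed by a run and an assignment of the $q$ differentiations to positions in that run. There are at most $(m^2+2)^q$ assignments.

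Fix one assignment. The product of the differentiated factors is bounded by $C$. The product of the other factors, summed over runs, is at most $2^q$, because using fair coins at the selected positions gives a probability distribution on runs. The total is at most $C(m^2+2)^qb^{1-j}$. •

### 2.3. Random phase coordinates

Put $M=m^{42}$, $\theta=m^{-19}$, and $n=(m+1)M$, so that $\theta^2M=m^4$. Write $x\in\mathbb R^n$ as $(x^0,\dots,x^m)$ with $x^j\in\mathbb R^M$.

Let $\ell_0\ge\dots\ge\ell_m>0$ be length scales. Let the phases $\varphi_{u,i}$, for $u\in\mathcal T$ and $1\le i\le M$, be independent and uniform on $[0,2\pi)$. Define

$$T_u(x)=\frac1{\theta M}\sum_{i=1}^M\sin\Big(\frac{x^{|u|}_i}{\ell_{|u|}}+\varphi_{u,i}\Big),\qquad F(x)=1-V(T(x)). \tag{6}$$

All nodes of depth $j$ share the block $x^j$. The function $F$ is $C^\infty$ with values in $[0,1]$.

**Lemma 3.** *For all phases and each fixed $q\ge1$,*

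$$\|D^qT_u\|\le m^{-2}\ell_{|u|}^{-q},\qquad \|D^qF\|\le Cm^{2q+1}\sum_{j=0}^mb^{-j}\ell_j^{-q}.$$

**Proof.** For vectors $h^1,\dots,h^q\in\mathbb R^M$ of norm at most one, $\sum_i|h^1_i\cdots h^q_i|\le\sqrt M$. Since $\theta\sqrt M=m^2$, the first bound follows.

By the chain rule, $-D^qF$ is a sum over partitions of the $q$ directions. A partition into $p$ parts contributes a sum over $(v_1,\dots,v_p)$ of $\partial_{v_1}\cdots\partial_{v_p}V$ times derivatives of $T_{v_1},\dots,T_{v_p}$ of total order $q$. If the greatest depth is $j$, the product of the latter is at most $\ell_j^{-q}$. Lemma 2 completes the proof. •

Unless stated otherwise, take

$$\ell_j^2=\frac{b^{-j}}{2m^9},\qquad \epsilon_m=m^{-26-m/2}.$$

Lemma 3 bounds the second and third derivatives by $Cm^{15}$ and $Cm^{20.5+m/2}$. Hence

$$\|D^2F\|\le m^{16},\qquad \|D^3F\|\le m^{21+m/2}. \tag{7}$$

## 3. Homotopy application

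### 3.1. Zeros of the homotopy map

Fix any $a\in\mathbb R^n$ and put $\psi_{u,i}=a^{|u|}_i/\ell_{|u|}+\varphi_{u,i}$. Modulo $2\pi$, these angles are again independent and uniform. Call the phases *good for $a$* if, for all nodes $u,v$ of equal depth,

$$\Big|\frac1M\sum_i\sin\psi_{u,i}\Big|\le m^{-20},\qquad \Big|\frac1M\sum_i\cos\psi_{u,i}\cos\psi_{v,i}-\frac{\mathbf 1_{u=v}}2\Big|\le m^{-20}. \tag{8}$$

Hoeffding's inequality and a union bound give

$$\Pr(\text{the phases are not good for }a)\le4N^2e^{-m^2/2}. \tag{9}$$

For good phases, the $N$ quantities $T_u$ behave at a zero of (1) like separate coordinates, each with its own restoring force toward $0$.

**Lemma 4.** *Let the phases be good for $a$, and let $(\lambda,x)$ be an $\epsilon_m$-zero with $0\le\tau\le m$. Then every node satisfies*

$$\big|T_u(x)-\tau m^5b^{|u|}\,\partial_uV(T(x))\big|\le\tfrac12. \tag{10}$$

*If also $\tau\ge1/m$, then $T_o(x)>1$.*

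**Proof.** The hypothesis gives $x-a=-\tau\nabla F(x)+w$ with $\|w\|\le(m+1)\epsilon_m$. Fix a depth $j$. All nodes in the following calculation have this depth. Put

$$\Delta_i=\frac{x^j_i-a^j_i}{\ell_j},\qquad \beta_v=\frac{\tau\,\partial_vV(T(x))}{\theta^2M\ell_j^2}=2\tau m^5b^j\,\partial_vV(T(x)),\qquad B=1+\sum_v\beta_v.$$

The $\beta_v$ are nonnegative, and Lemma 2 gives $B\le Cm^9$. Differentiating (6) yields

$$\Delta_i=\theta\sum_v\beta_v\cos(\psi_{v,i}+\Delta_i)+\frac{w^j_i}{\ell_j}.$$

The last term has absolute value at most $(m+1)\epsilon_m/\ell_m\le Cm^{-20.5}\le\theta/m$. Consequently $|\Delta_i|\le\theta B$, and

$$\Big|\Delta_i-\theta\sum_v\beta_v\cos\psi_{v,i}\Big|\le\theta^2B^2+\frac\theta m.$$

Taylor's theorem also gives

$$\big|\sin(\psi_{u,i}+\Delta_i)-\sin\psi_{u,i}-\Delta_i\cos\psi_{u,i}\big|\le\tfrac12\theta^2B^2.$$

Substitute both estimates into the definition of $T_u$ and use (8). The result is

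$$\Big|T_u(x)-\frac{\beta_u}2\Big|\le\frac{m^{-20}}\theta+m^{-20}B+\frac32\theta B^2+\frac1m\le\frac Cm.$$

This proves (10). When $\tau\ge1/m$, the vector $T(x)$ therefore satisfies the hypothesis of Lemma 1. •

### 3.2. Lower bound

**Lemma 5.** *Fix $a$. An algorithm that makes at most $m^m$ evaluations returns a point with $T_o(x)\ge1$ with probability at most $N^2e^{-m^4/2}$.*

**Proof.** Condition on the algorithm's own randomness. By adding unused evaluations, assume that it evaluates at $y_1,\dots,y_{N-1}$ and returns $y_N$.

Consider a modified run in which evaluation number $s$ is answered with the derivatives of $1-V^{(s)}\circ T$. By Observation 2 and induction, $y_s$ in this run depends only on the phases of $u_1,\dots,u_{s-1}$. For $r\ge s$, conditionally on $y_s$, the quantity $\theta T_{u_r}(y_s)$ is thus an average of $M$ independent variables in $[-1,1]$ with mean zero. Hence

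$$\Pr\big(T_{u_r}(y_s)\ge1\big)\le e^{-M\theta^2/2}=e^{-m^4/2}.$$

Except with probability $N^2e^{-m^4/2}$, none of these events occurs. In that case Observation 2 shows that every modified answer is the true answer. The true and modified runs then coincide, and $T_o(y_N)<1$. •

Lemmas 4 and 5 give the main result.

**Theorem 1.** *For every sufficiently large $m$ and $n=(m+1)m^{42}$, there is a random $C^\infty$ function $F:\mathbb R^n\to[0,1]$, every realization of which satisfies*

$$\|D^2F\|\le m^{16},\qquad\|D^3F\|\le m^{21+m/2},$$

*with the following property. For every fixed $a\in\mathbb R^n$, an algorithm making at most $m^m$ evaluations returns a pair with*

$$\frac1{m+1}\le\lambda\le\frac m{m+1},\qquad\|\rho_a(\lambda,x)\|\le m^{-26-m/2}$$

*with probability at most $e^{-m^2/4}$.*

*Consequently, for every distribution of $a$ and every such algorithm, some fixed realization of $F$ has success probability at most $e^{-m^2/4}$.*

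**Proof.** The stated range of $\lambda$ is $1/m\le\tau\le m$. By Lemma 4, success requires either phases that are not good or an output with $T_o(x)>1$. By (9) and Lemma 5, this has probability at most

$$4N^2e^{-m^2/2}+N^2e^{-m^4/2}\le e^{-m^2/4}.$$

The last assertion follows by averaging over $a$ and applying Fubini's theorem. •

### 3.3. Arc length

The same estimates force the zero curve itself to pass through every stage of the counter.

**Theorem 2.** *Let $F$ be the random function of Theorem 1 and fix $a$. With probability at least $1-e^{-m^2/4}$, every continuous path in $\rho_a^{-1}(0)\cap\big([0,1)\times\mathbb R^n\big)$ from $(0,a)$ to $\lambda=1/2$ has length at least $m^{m/2-3}$.*

**Proof.** Assume that the phases are good, and stop the path when it first reaches $\lambda=1/2$. Then (10) holds along the path. At its start every $T_u$ is at most $1/2$, and at its end $T_o>1$.

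Let $z_s$ be the $x$-coordinate of the first point at which $\max_{r\ge s}T_{u_r}\ge1$. These points occur in the order $z_1,\dots,z_N$. Before $z_s$, Observation 2 gives $\partial_{u_r}V=0$ for all $r>s$. By (10), $T_{u_r}\le1/2$ there, and by continuity the same holds at $z_s$.

At $z_{s+1}$ one of these coordinates is at least $1$. Lemma 3 therefore gives $\|z_{s+1}-z_s\|\ge m^2\ell_m/2$. The total length is at least $(N-1)m^2\ell_m/2\ge m^{m/2-3}$. •

### 3.4. A random walk homotopy

The following method shows that the lower bound is sharp. It holds $\lambda$ fixed and moves the start point along a random walk that reaches $a$ at a random time.

Let $F:\mathbb R^n\to[0,1]$ be any $C^2$ function with $\|D^2F\|\le L$. Fix $\tau>0$, $0<\sigma\le1$, and a failure probability $0<\eta<1$. Put

$$W(x)=I+\tau D^2F(x),\qquad K=1+\tau L,\qquad \Gamma=\frac n\eta\Big(1+\frac{2\tau}{\eta^2\sigma^2}\Big),\qquad\mu=\frac1{6\Gamma}.$$

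Suppose that a radius $0<r\le1$ is given such that

$$\|W(x)-W(y)\|\le\mu/2\qquad\text{whenever }\|x-y\|\le r. \tag{11}$$

Put $s=\eta\sigma/\sqrt n$. Let $J$ be the least positive integer for which

$$\delta:=\frac s{\sqrt J}\le\frac{\mu r}{8\sqrt{2K\Gamma}},$$

and put $h=\delta/(2\mu)$. Then $h\le r$ and $J=O(K\Gamma^3r^{-2})$.

Draw independent standard Gaussian vectors $g_1,\dots,g_J$ and an independent uniform index $\nu\in\{0,\dots,J-1\}$. Set

$$a_0=a-\delta(g_1+\dots+g_\nu),\qquad a_{t+1}=a_t+\delta g_{t+1},$$

so that $a_\nu=a$. Start from $x_0=a_0$. Given $x_t$, let $v_t$ be a unit eigenvector for the least eigenvalue of $W(x_t)$. Choose $x_{t+1}$ to minimize $E(\cdot,a_{t+1})$ among the four points

$$x_t-K^{-1}\nabla_xE(x_t,a_{t+1}),\qquad x_t+hv_t,\qquad x_t-hv_t,\qquad a_{t+1},$$

with all ties resolved by a fixed rule. On reaching $x_\nu$, continue by gradient descent on $E(\cdot,a)$ with step $1/K$.

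**Theorem 3.** *Under these assumptions, let $a\sim\mathcal N(\bar a,\sigma^2I)$ with arbitrary mean $\bar a$. With probability at least $1-\eta$, the method converges to a local minimizer of $E(\cdot,a)$ at which $W\succeq\mu I/2$. For $0<\epsilon\le1/2$, it then reaches $\|\nabla_xE\|\le\epsilon$ within*

$$O\big(K\Gamma^3r^{-2}+K\Gamma\log(1/\epsilon)\big)$$

*evaluations. The output and the limit satisfy $E(\cdot,a)\le\tau F(a)$.*

**Proof.** Given $(g,\nu)$, the law of $a_0$ is that of $a$ shifted by $-\xi$, where $\xi=\delta(g_1+\dots+g_\nu)$. By Pinsker's inequality, this shift changes the law by at most $\|\xi\|/(2\sigma)$ in total variation. Since $\mathbb E\|\xi\|\le s\sqrt n=\eta\sigma$, the joint law of $(a_0,g,\nu)$ is within $\eta/2$ of a law under which $a_0$ is independent of $(g,\nu)$.

It suffices to bound the failure probability under that law by $\eta/2$, with $a_\nu$ in the role of $a$. For the analysis, continue the recursion through all $J$ steps.

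Let $\chi_t\ge0$ be the conditional expectation of

$$E(x_t,a_{t+1})-E(x_{t+1},a_{t+1})$$

given $a_0,g_1,\dots,g_t$. Replacing $a_t$ by $a_{t+1}$ increases the conditional mean of $E(x_t,\cdot)$ by exactly $n\delta^2/2$. Since $E\ge0$ and $E(x_0,a_0)\le\tau$, summing over $t$ gives

$$\mathbb E\chi_\nu\le\frac{\tau+ns^2/2}{J}=\frac{\eta\Gamma\delta^2}2.$$

By Markov's inequality, $\chi_\nu\le\Gamma\delta^2$ with probability at least $1-\eta/2$.

Put $z_t=\nabla_xE(x_t,a_t)$. The gradient candidate decreases $E$ by at least $\|z_t-\delta g_{t+1}\|^2/(2K)$, so $\chi_t\ge\|z_t\|^2/(2K)$.

Suppose that the least eigenvalue of $W(x_t)$ is at most $\mu$. By (11), one of the candidates $x_t\pm hv_t$ decreases $E$ by at least

$$h\,\big|v_t^T(z_t-\delta g_{t+1})\big|-\tfrac34\mu h^2.$$

The absolute value has conditional mean at least $\delta\sqrt{2/\pi}\ge3\delta/4$. Thus $\chi_t\ge3\delta^2/(16\mu)>\Gamma\delta^2$.

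It follows that on the event $\chi_\nu\le\Gamma\delta^2$,

$$W(x_\nu)\succeq\mu I,\qquad\|z_\nu\|\le\delta\sqrt{2K\Gamma}\le\mu r/8.$$

On the ball of radius $r$ about $x_\nu$, condition (11) gives $\mu I/2\preceq W\preceq KI$. The objective is larger on the boundary of this ball than at its center, so it has an interior minimizer $\bar x$. Strong convexity gives $\|\bar x-x_\nu\|\le2\|z_\nu\|/\mu\le r/4$.

The gradient iteration maps the ball of radius $r/4$ about $\bar x$ into itself. It contracts both the distance to $\bar x$ and the gradient norm by the factor $1-\mu/(2K)$. This proves the evaluation bound.

Finally, the fourth candidate ensures that $E(x_t,a_t)\le\tau F(a_t)$ for all $t$, and gradient descent does not increase $E$. •

The point found is a zero of (1) at the prescribed $\lambda$. It need not lie on the curve through $(0,a)$.

### 3.5. Matching bounds

For $0<\alpha\le1$, consider the $C^2$ functions $F:\mathbb R^n\to[0,1]$ with

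$$\|D^2F\|\le L,\qquad\|D^2F(x)-D^2F(y)\|\le H\|x-y\|^\alpha.$$

The value $H=\infty$ means that the second condition is absent. Given $\lambda$ and a distribution of $a$, let $Q$ be the least number of evaluations with which some algorithm finds an $\epsilon$-zero at $\lambda$ with probability at least $1/2$, for every $F$ in this class.

**Theorem 4.** *Fix $0<\lambda<1$, $0<\alpha\le1$, and $0<\sigma\le1$, and put*

$$\Theta=\min\{\epsilon^{-2},H^{2/\alpha}\}.$$

*There is a constant $C=C(\lambda,\alpha,\sigma)$ such that, if $\Theta\ge C$ and $n,L\ge(\log\Theta)^{43}$, then for $a\sim\mathcal N(\bar a,\sigma^2I)$,*

$$\frac{\Theta}{(\log\Theta)^C}\ \le\ Q\ \le\ CLn^{3+2/\alpha}\big(\Theta+\log(1/\epsilon)\big).$$

*The lower bound holds for every distribution of $a$.*

**Proof.** Let $m$ be the largest integer with $m^{m+52/\alpha}\le\Theta$. For large $\Theta$,

$$m+1\le\log\Theta,\qquad m^m\ge\frac{\Theta}{e(\log\Theta)^{1+52/\alpha}},\qquad\epsilon\le\epsilon_m,$$

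and $\lambda$ lies in the range of Theorem 1. By (7), the functions of that theorem satisfy

$$\|D^2F(x)-D^2F(y)\|\le m^{21}\min\{1,m^{m/2}\|x-y\|\}\le m^{21+\alpha m/2}\|x-y\|^\alpha\le H\|x-y\|^\alpha.$$

Their Hessian bound is at most $L$, and their dimension is at most $n$. Adding coordinates on which $F$ does not depend cannot make the problem easier. Theorem 1 now gives the lower bound.

For the upper bound, gradient descent on $E$ from $x=a$ decreases $E$ by at least $\epsilon^2/(2K)$ per step until $\|\nabla_xE\|\le\epsilon$. It therefore needs at most $1+2K\tau\epsilon^{-2}$ evaluations. If $H<\infty$, Theorem 3 also applies, with $\eta=1/2$ and

$$r=\min\{1,(12\Gamma\tau H)^{-1/\alpha}\}.$$

Here $\Gamma=O(n)$ and $K=O(L)$. Use the better of the two methods. •

## 4. Further applications

### 4.1. Stationary points in low dimension

Rescaling the blocks of the construction gives lower bounds for unperturbed optimization at every order of smoothness.

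**Theorem 5.** *Fix an integer $p\ge1$. For every sufficiently small $\epsilon$ there is a dimension $n\le(\log(1/\epsilon))^{43}$ with the following property. Suppose that a randomized algorithm finds a point with $\|\nabla f\|\le\epsilon$, with probability at least $1/2$, for every $C^\infty$ function $f:\mathbb R^n\to\mathbb R$ satisfying*

$$f(0)-\inf f\le1,\qquad\|D^{p+1}f\|\le1.$$

*Then its worst-case number of evaluations is at least $\epsilon^{-(p+1)/p}/(\log(1/\epsilon))^{72}$.*

**Proof.** Put $q=p+1$, and let $G$ be the diagonal matrix that multiplies block $j$ by $b^{j/q-j/2}\le1$. Take $F$ from Theorem 1 and set

$$f_0(x)=\tfrac12\|x\|^2+F(x),\qquad f(y)=f_0(m^{-8}Gy).$$

Then $f\ge0$ and $f(0)\le1$.

The function $F\circ G$ has the form (6), with length scales $\ell_0b^{-j/q}$. Lemma 3 gives

$$\|D^q(f_0\circ G)\|\le1+Cm^{2q+2}\ell_0^{-q}\le m^{8q},$$

so $\|D^qf\|\le1$.

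At $x=m^{-8}Gy$,

$$2\|\rho_0(\tfrac12,x)\|=\|\nabla f_0(x)\|\le e\,m^{8+m/2-m/q}\,\|\nabla f(y)\|.$$

Thus an $\epsilon$-stationary point of $f$ gives an $\epsilon_m$-zero whenever $\epsilon\le m^{-35-mp/(p+1)}$.

Choose the largest $m$ satisfying this inequality. For small $\epsilon$, $m+1\le\log(1/\epsilon)$, and maximality gives

$$\epsilon^{-(p+1)/p}<(m+1)^{m+71}\le e\,m^m(m+1)^{71}.$$

An evaluation of $f$ can be simulated by one evaluation of $F$. Theorem 1 with $a=0$ completes the proof. •

### 4.2. Constrained clustering

The penalty $F_{\mathcal C}$ of [1] is a function of $k$ prototypes $x^1,\dots,x^k\in\mathbb R^d$. It is a weighted sum over a set $\mathcal C$ of pairwise constraints. Each term is a polynomial with nonnegative coefficients in the quantities

$$\big(\max\{0,\|x^i-y\|^2-\|x^j-y\|^2\}\big)^4,$$

where $y$ is one of the two constrained data points. The polynomial depends only on $k$ and the type of constraint. The fourth power makes the Hessian locally Lipschitz, so the upper bound applies.

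**Corollary 1.** *Fix $k$. Suppose that the data points and the prototypes in $\bar a$ lie in the unit ball, and that the constraint weights lie in $(0,1]$. Let $a\sim\mathcal N(\bar a,\sigma^2I)$ with $0<\sigma\le1$. For given $0<\lambda<1$ and $0<\epsilon\le1/2$, an $\epsilon$-zero of (1) for $F_{\mathcal C}$, with $F_{\mathcal C}(x)\le F_{\mathcal C}(a)$, can be found with probability at least $1-2\eta$ using*

$$\mathrm{poly}(d,|\mathcal C|,\tau,1/\sigma,1/\eta)\,\log(1/\epsilon)$$

*evaluations.*

**Proof.** On the ball of radius $t$ about the origin, $F_{\mathcal C}$ and its first three derivatives are bounded by $\Pi(t)=C_k|\mathcal C|(1+t)^{C_k}$, where $C_k$ depends only on $k$. By Markov's inequality, with probability at least $1-\eta$,

$$\|a\|\le t_0:=\sqrt k+\sqrt{kd/\eta}.$$

Put $t_1=t_0+\sqrt{2\tau\Pi(t_0)}+1$. Multiply $F_{\mathcal C}$ by a smooth radial cutoff with values in $[0,1]$ that equals one up to radius $t_1$ and vanishes beyond $2t_1$. Divide the product by $\Pi(2t_1)$, and multiply $\tau$ by the same number. This leaves $E$ unchanged within radius $t_1$.

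Theorem 3 applies to the modified problem, with $K$, $\Gamma$, and $1/r$ polynomially bounded. Its output satisfies $\tfrac12\|x-a\|^2\le\tau F_{\mathcal C}(a)\le\tau\Pi(t_0)$. It therefore lies strictly within radius $t_1$, where the two problems agree. •

## 5. Conclusion

A random start point makes the zero set of the standard homotopy regular, but its effect on cost depends on the continuity of the Hessian. With only a Hessian bound, gradient descent remains optimal up to polylogarithmic factors, even in polylogarithmic dimension. With an $H$-Lipschitz Hessian and a Gaussian start point, the polynomial growth in $1/\epsilon$ stops near $\epsilon=1/H$, at a cost of about $H^2$. The third derivative, whose existence is assumed in order to apply Sard's theorem, thus also governs the complexity through its size.

The lower bounds concern general functions given by an oracle. The hard functions are not clustering penalties, and nothing here excludes faster methods that use the algebraic form of a particular penalty. The logarithmic exponents are large and have not been optimized. Further questions are whether the lower bound survives start functions with random Hessians, and whether it has a counterpart for functions given explicitly by circuits.
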